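# One Matrix Comparison Suffices: A Short Proof of Spectral Stability for Signed Determinantal Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed determinantal pooling scores a bag of correlated instances by a difference of two log-determinants. Its main guarantee (Anonymous, 2027) bounds the error made when each group of similar instances is replaced by one direction and one evidence value. The original proof handles the directions by a Schur-complement analysis and the evidence by differentiating along a path. We give a shorter proof that handles both together. The full and compressed log-determinants are values of a single function at two weight matrices. One semidefinite comparison of these weights, followed by $\log x\le x-1$, gives the theorem with its original constant. The proof is self-contained and applies to every positive semidefinite kernel.

## 1 Introduction

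In multiple-instance learning, a label is attached to a whole bag of instances (Dietterich et al., 1997), and many of those instances may be near copies of one another. The DENO operator of Anonymous (2027) is designed for such bags, and two theorems describe how it treats them. The first says that exact copies can be merged without error. The second, which contains the first and is the main theorem, bounds the error of merging near copies. That paper's Gaussian-kernel bound and prediction certificates are built on the second theorem.

Log-determinants of compressed kernels have been studied in several settings. The variational bound of Titsias (2009) controls the log-determinant lost in a low-rank approximation by the trace of the residual. Artemev et al. (2021, Sec. 3.2) derive this estimate from $\log(1+x)\le x$ and sharpen it. Saibaba et al. (2017) use Sylvester's identity to analyze compression onto a subspace, and Cortinovis & Toni (2026) study Nyström-preconditioned estimators. In these settings a fixed kernel is approximated. In DENO the evidence changes too, and it may move in different directions on different instances. The only earlier proof of the DENO bound that we know, Appendix A.2 of Anonymous (2027), gives separate arguments for the two effects.

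We keep the kernel fixed and put both effects into a *weight matrix*. Discarding a direction sets its weight to zero, and changing the evidence perturbs the diagonal weights. The weights are block diagonal even when the kernel is not, so they can be compared by inspection. The interactions between groups never have to be analyzed.

Our contribution is this comparison and the resulting one-step proof. The tools are classical. Moving weights between two factors of a kernel is the idea behind the dual representation of determinantal point processes (Kulesza & Taskar, 2012), and it also appears in the analysis of Nyström approximations (Gittens & Mahoney, 2016). Our one lemma combines the trace estimate above with monotonicity of the determinant, and we prove it from scratch. From Anonymous (2027) we retain two observations: the spectral residual is a trace, and compression moves both log-determinants in the same direction, which saves a factor of two.

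## 2 Signed Determinantal Pooling through Weight Matrices

We recall the operator, rewrite it in terms of weights, and state the two theorems. Complete proofs are in Appendix A.

### 2.1 Problem Setup

All matrices are real. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite (PSD). For $v\in\mathbb R^n$ and a sign $s\in\{+1,-1\}$, let $D_s(v)=\operatorname{diag}(\exp(sv_i/4))$. The pooled evidence of a PSD kernel $G\in\mathbb R^{n\times n}$ is

$$
\mathcal A(G,v)=2\Big[\log\det\big(I+D_+(v)GD_+(v)\big)-\log\det\big(I+D_-(v)GD_-(v)\big)\Big]. \tag{1}
$$

A bag of $N$ instances supplies an evidence vector $e\in\mathbb R^N$ and an entrywise nonnegative PSD similarity matrix $C$ with positive degrees $d=C\mathbf 1$. DENO evaluates $\mathcal A(L,e)$ at

$$
L=\operatorname{diag}(d)^{-1/2}\,C\,\operatorname{diag}(d)^{-1/2}\succeq0 .
$$

### 2.2 One Function for the Full and Compressed Bags

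Fix $L\succeq 0$. For a PSD weight matrix $W\in\mathbb R^{N\times N}$, define

$$
F(W)=\log\det\big(I+L^{1/2}WL^{1/2}\big).
$$

Sylvester's identity states that $\det(I+XY)=\det(I+YX)$ whenever both products are defined. Hence, for every matrix $Y$ with $N$ rows,

$$
\log\det\big(I+Y^\top LY\big)=F\big(YY^\top\big). \tag{2}
$$

The number of columns of $Y$ is arbitrary, so determinants of different sizes become values of the same function.

### 2.3 Theoretical Guarantees

Both theorems are due to Anonymous (2027), whose names and numbering we keep.

**Exact copies.** Suppose each instance is a copy of one of $J$ sources. The assignment is recorded by $Z\in\{0,1\}^{N\times J}$, which has one $1$ in each row. Assume $C=ZSZ^\top$ with $S$ PSD and entrywise nonnegative, and let $a\in\mathbb R^J$ be the evidence of the sources. Put $\nu=Z^\top\mathbf 1$, assume $q=S\nu>0$, and define

$$
H_{\rm eff}(\nu)=\operatorname{diag}\big(\sqrt{\nu/q}\big)\,S\,\operatorname{diag}\big(\sqrt{\nu/q}\big),
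$$

where the operations on vectors are entrywise.

**Theorem 1 (Exact Replicated-Source Reduction).**

$$
\boxed{\mathcal A(L,Za)=\mathcal A(H_{\rm eff}(\nu),a).}
$$

**Near copies.** Now let $L$ be any $N\times N$ PSD matrix, and let $G_1,\dots,G_J$ partition $\{1,\dots,N\}$ into nonempty groups. Write $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ for the eigenvalues of the block $L_{jj}=L[G_j,G_j]$. Let $u_j\in\mathbb R^N$ be a unit eigenvector of that block for $\lambda_{j1}$, padded with zeros. Set

$$
U=[u_1,\dots,u_J],\qquad H_{\rm comp}=U^\top LU,\qquad R_{\rm spec}=\sum_j\sum_{r\ge2}\lambda_{jr}.
$$

Since $\lambda_{j1}=u_j^\top Lu_j$, we have

$$
R_{\rm spec}=\operatorname{tr}\big(L(I-UU^\top)\big). \tag{3}
$$

**Theorem 2 (Spectral Stability under Near-Redundancy).** *Let $e\in\mathbb R^N$ and $a\in\mathbb R^J$ have all entries in $[-B,B]$, and suppose $|e_i-a_j|\le\delta_j$ whenever $i\in G_j$. Then*

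$$
\boxed{\big|\mathcal A(L,e)-\mathcal A(H_{\rm comp},a)\big|\le 2\exp(B/2)\Big[R_{\rm spec}+\sum_j\delta_j\operatorname{tr}(L_{jj})\Big].} \tag{4}
$$

We prove (4) by placing the errors of the two log-determinants in one interval, whose length is half the right-hand side.

## 3 Comparison with the Original Proof

The original proof of Theorem 2 passes through an intermediate bag whose evidence is constant on each group. It then bounds two errors by different methods. Table 1 shows what replaces each part.

**Table 1:** Steps in the two proofs of Theorem 2.

| Task | Anonymous (2027), Appendix A.2 | This paper |
|---|---|---|
| Compare dimensions $N$ and $J$ | Complete each $u_j$ to a basis, put the kernel and tilts in block form, and factor the determinant | Identity (2) |
| Discard directions | Rewrite the tilted Schur complement, prove it PSD using a second block matrix, and bound its trace | A projection is PSD |
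| Change the evidence | Interpolate, differentiate the log-determinants, bound the diagonal of $M(I+M)^{-1}$, and integrate | The scalar exponential is Lipschitz on $[-B,B]$ |
| Conclude | Add the two estimates | Apply Lemma 1 to the weights |

The omitted steps do not reappear in Lemma 1. That lemma involves no groups or evidence, and its proof is a single chain of inequalities.

## 4 Discussion and Conclusion

Merging near copies is a perturbation of the weights placed on a fixed kernel, and Theorem 2 follows from comparing those weights. The proof uses neither degree normalization nor entrywise nonnegativity, and $L$ may be singular. The eigenvector property enters only through (3). Thus (4) holds for any unit vectors $u_j$ supported on the respective groups, provided (3) is taken as the definition of $R_{\rm spec}$.

The Gaussian specialization and the prediction certificates of Anonymous (2027) use Theorem 2 only through its statement, so they carry over unchanged and we do not reprove them. The original proof of Theorem 1 was already short. We include a condensed version for completeness, and our claim of simplification concerns Theorem 2.

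## A Proofs of the Guarantees

Besides Sylvester's identity, we use the elementary fact that $\operatorname{tr}(XY)=\operatorname{tr}(X^{1/2}YX^{1/2})\ge0$ for PSD $X$ and $Y$. The two subsections are independent.

### A.1 Exact Copies

*Proof of Theorem 1.* A source with $\nu_j=0$ gives a zero row and column of $H_{\rm eff}$ and may be deleted. Put $V=Z\operatorname{diag}(\nu)^{-1/2}$, so that $V^\top V=I$. The degrees are $d=Zq$, and $\operatorname{diag}(Zw)Z=Z\operatorname{diag}(w)$ for every $w\in\mathbb R^J$. Hence $L=VH_{\rm eff}V^\top$ and $D_s(Za)V=VD_s(a)$, which give

$$
D_s(Za)\,L\,D_s(Za)=V\big[D_s(a)H_{\rm eff}D_s(a)\big]V^\top .
$$

By Sylvester's identity, $\det(I+VMV^\top)=\det(I+M)$ for every $J\times J$ matrix $M$. The determinants in (1) therefore agree for each sign. $\square$

### A.2 Near Copies

**Lemma 1.** *If $W,W',E$ are PSD and $W-W'\preceq E$, then $F(W)-F(W')\le\operatorname{tr}(LE)$.*

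*Proof.* Let $X=I+L^{1/2}WL^{1/2}$, $Y=I+L^{1/2}W'L^{1/2}$ and $K=L^{1/2}EL^{1/2}$. Then $X-Y\preceq K$, $K\succeq0$ and $0\preceq Y^{-1}\preceq I$. The eigenvalues of $Y^{-1}X$ are positive, since it is similar to $Y^{-1/2}XY^{-1/2}$. Applying $\log x\le x-1$ to them gives

$$
F(W)-F(W')=\log\det(Y^{-1}X)\le\operatorname{tr}\big(Y^{-1}(X-Y)\big)\le\operatorname{tr}(Y^{-1}K)\le\operatorname{tr}K=\operatorname{tr}(LE).\qquad\square
$$

*Proof of Theorem 2.* Define the full and compressed weights, and the error for sign $s$, by

$$
W_s=D_s(e)^2,\qquad W_s^\star=UD_s(a)^2U^\top,\qquad \eta_s=F(W_s)-F(W_s^\star).
$$

Identity (2), with $Y=D_s(e)$ and with $Y=UD_s(a)$, gives

$$
\mathcal A(L,e)-\mathcal A(H_{\rm comp},a)=2(\eta_+-\eta_-). \tag{5}
$$

Let $\Pi_j$ be the coordinate projection onto $G_j$, and put $c=\exp(B/2)$ and $E=\frac c2\sum_j\delta_j\Pi_j$. Write

$$
W_s-W_s^\star=\Big[W_s-\sum_j\exp(sa_j/2)\,\Pi_j\Big]+\sum_j\exp(sa_j/2)\,\big(\Pi_j-u_ju_j^\top\big).
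$$

The bracket is diagonal, with entry $\exp(se_i/2)-\exp(sa_j/2)$ at $i\in G_j$. It lies between $-E$ and $E$, because $x\mapsto\exp(sx/2)$ is $\frac c2$-Lipschitz on $[-B,B]$. Each $\Pi_j-u_ju_j^\top$ is an orthogonal projection, so the last sum lies between $0$ and $c(I-UU^\top)$. Therefore

$$
-E\ \preceq\ W_s-W_s^\star\ \preceq\ E+c\,(I-UU^\top). \tag{6}
$$

Apply Lemma 1 to each inequality in (6), exchanging the two weights for the left one. By (3),

$$
-\operatorname{tr}(LE)\ \le\ \eta_s\ \le\ \operatorname{tr}(LE)+cR_{\rm spec}.
$$

This interval is the same for both signs, so $|\eta_+-\eta_-|$ is at most its length,

$$
cR_{\rm spec}+2\operatorname{tr}(LE)=c\Big[R_{\rm spec}+\sum_j\delta_j\operatorname{tr}(L_{jj})\Big].
$$

Substituting into (5) proves (4). $\square$
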